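# The Price of Hidden Intent in AI Retraining

Claude

*Autonomous unpublished manuscript*

## Abstract

An AI system retrained through a prompt interface sees how many users chose each prompt and how well they did, but not what they wanted. Greedy retraining is known to fail in a recent model of this loop. We ask what hidden intent costs a designer who retrains *optimally*.

Consider a fixed population of $n$ best-responding intents, $m$ answers and $K$ prompts. Let $n,m\ge16K$, and let the horizon $T$ exceed a fixed polynomial in $n$, $m$ and the size of the initial data. For every constant $K\ge3$, the minimax regret is, up to a factor $O(\sqrt{\log m})$,
$$\sqrt{nmT}\cdot\min\{m,\;n^{1/\lfloor (K-1)/2\rfloor}\}^{(K-1)/2}.$$
With visible intents it is $\sqrt{nmT}$. Thus the price of hidden intent oscillates with the parity of $K$: for $m\ge n$ it is $n$ for every odd $K$, and it peaks at $n^{3/2}$ for $K=4$. Once $K\ge\lfloor\log_2n\rfloor+2$, it falls to $\sqrt n$, up to a factor $O(\sqrt{K\log m})$. For every $K$, the regret is at most $\sqrt T$ times a polynomial of absolute degree, although there are $m^K$ answer policies.

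## 1. Introduction

In the retraining game of [1], a designer assigns an answer to each prompt. Users with hidden intents pick the prompt whose answer suits them best. The designer then observes the traffic and the average reward at each prompt. The authors show that greedy retraining can settle on a suboptimal policy, and can even end below its starting utility. They trace these failures to a lack of exploration and to the pooling of intents behind a prompt.

The first cause can be removed by exploring. The second belongs to the interface, and every designer faces it. Changing one answer changes who uses the other prompts, so data about one policy need not describe any other. Must an optimal designer therefore test exponentially many policies? If not, how much does the pooling cost?

The answer turns on the traffic counts, which the greedy rule uses only as averaging weights. Counts are inner products between groups of users. They let the designer detect linear relations among these groups without identifying anyone. We show that polynomially many rounds reduce the problem to a linear bandit of polynomial dimension, for every $K$ and every population.

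We also show that, for constant $K$, this reduction extracts essentially everything the counts offer. Using BCH codes, we build many populations that produce identical traffic under every policy but have different optimal policies. Their number matches the dimension in the upper bound.

One consequence is that adding a prompt can make learning polynomially easier. With $m=n$ and four prompts, no designer does substantially better than treating all $m^4$ policies as unrelated arms. With five prompts there are $m^5$ policies, but the regret is that of a bandit with $m^3$ arms.

**RELATED WORK: bandits over sets.** The designer's utility is a monotone submodular function of the set of deployed answers. The only earlier $\sqrt T$ guarantee we know for this problem treats each set as an arm, and so scales as $\sqrt{m^KT}$ for fixed $K$. Tajdini, Jain and Jamieson [15] show that this scaling is unavoidable at long horizons for general submodular functions when only the total reward is observed. Polynomial bounds are known under parametric or independence assumptions, such as logit choice [2] or independent item values [16]. We make no such assumption. In anonymous bandits [8], rewards are also pooled, but the learner forms the groups and can isolate a user by differencing. Here the users form the groups, and their membership is unknown.

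**Learning populations of rankings.** Several works reconstruct a mixture of rankings from choice queries [6, 14]. Closest to ours, Mao and Wu [11] recover a mixture of $n$ rankings from groups of $\lfloor\log_2n\rfloor+1$ pairwise comparisons. Our Lemma 10, for many prompts, adapts their approach. Our main results concern constant $K$, where the population cannot be identified.

**Techniques we borrow.** Standard monomials come from the Möller–Buchberger algorithm [12], and reading polynomial relations off a moment matrix is classical [9]. The parity effect has the same origin as Rao's bound for orthogonal arrays [13], and we use the BCH construction of Alon, Babai and Itai [3]. The bandit steps follow standard elimination [5, 10] and change-of-measure [4] arguments.

## 2. Model and Preliminaries

**The retraining game.** We use the model of [1]. There is a set $I$ of $n$ intents, a set $A$ of $m\ge2$ answers, and $K\ge2$ prompts. Intent $i$ draws independent Bernoulli rewards with unknown mean $\mu_{i,a}$ from answer $a$. An answer policy matters only through its *menu*, the set $S\subseteq A$ of at most $K$ answers that it uses.

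**Human behavior.** In every round, each intent selects its best answer $a_i(S)$ on the menu. To settle ties, each intent has a fixed strict ranking $\succ_i$ consistent with its means, and uses the lowest-numbered prompt carrying its chosen answer. Our lower bounds also hold for instances without tied means. The utility of a menu is
$$u(S)=\sum_{i\in I}\mu_{i,a_i(S)}.$$

**Feedback.** The *batch* of $a\in S$ is the set of intents that select it. The designer observes the size and the total reward of each batch. The model also supplies $n_0$ initial samples of every intent–answer pair. Our designer ignores them, and our lower bounds hold even if they are labeled by intent.

**Benchmark.** The optimal Nash value is $u^*=\max_Su(S)$ [1, Lemma 19].

**Definition 1 (Minimax regret)** *The regret of a designer is $\mathbb E\sum_{t\le T}(u^*-u(S_t))$. Let $R^*$ be the infimum, over randomized designers that know $n,m,K,T$, of the supremum of the regret over instances.*

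**Definition 2 (Hidden dimension)** *Let $k=K-1$ and $d=\lfloor k/2\rfloor$. Set*
$$D=m\quad\text{if }K=2,\qquad\qquad D=\min\{m,n^{1/d}\}^{k}\quad\text{if }K\ge3.$$

For $K\ge3$ we have $D\le n^3$. We call $T$ *long for $X$* if $T\ge C_0(n_0+1)n^6m^7X^3$, where $C_0$ is a sufficiently large absolute constant. Constants in $O(\cdot)$ are absolute.

## 3. Learning from Traffic

Our first result holds for all parameters, with no genericity assumption on the population.

**Theorem 3** *We have*
$$R^*=O\Big(\sqrt{nmD\,T\,K\log m}+nm^2D^2+n^3m^2\Big).$$
*If $K\ge\lfloor\log_2n\rfloor+2$, the same bound holds with $n$ in place of $D$.*

**Proof** [Proof Sketch] Fix an answer $a$. For $V\subseteq A\setminus\{a\}$, let $x_V\in\{0,1\}^I$ indicate the intents that prefer $a$ to every member of $V$. This is the batch of $a$ under the menu $\{a\}\cup V$. Since $x_Vx_W=x_{V\cup W}$, a batch size reveals the inner product $\langle x_V,x_W\rangle$ whenever $|V|,|W|\le d$.

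The designer can therefore find the linear relations among these vectors, and at most $n$ of them are independent. Multiplying the relations expresses every possible batch through those whose $d$-element factors all lie in a basis. Shearer's inequality leaves at most $D$ such batches. Hence $u$ is linear in at most $mD$ known features. The full proof is in Appendix B. ■

This designer uses only the traffic counts and the total reward of each round.

## 4. Hiding from Traffic

We now show that the dimension $D$ is unavoidable.

**Theorem 4** *Let $n,m\ge16K$. If $T$ is long for $D$, then*
$$R^*\ge\tfrac1{200}(512K)^{-k/2}\sqrt{nmD\,T}.$$
*If $K\ge\lfloor\log_2n\rfloor+2$ and $T$ is long for $n$, then $R^*\ge\frac1{800}\,n\sqrt{mT}$.*

The proof rests on the following object.

**Definition 5 (Hiding design)** *Take disjoint nonempty classes $A_1,\dots,A_k$, whose elements we call* tags, *and a set $Z$ of $\rho$ rows. A* transversal *contains one tag from each class. A* hiding design *assigns to each transversal $U$ a 0/1 matrix $y^U$, with rows $Z$ and one column per tag, and weights $w^U:Z\to[-1,1]$. Writing $Z^U_V$ for the set of rows of $y^U$ that vanish on the transversal $V$, we require:*

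- *(H1) For any set of at most $k$ columns, the multiset of rows of $y^U$ restricted to these columns does not depend on $U$.*
- *(H2) $|Z^U_V|$ depends on neither $U$ nor $V$.*
- *(H3) $\sum_{z\in Z^U_V}w^U(z)=\mathbf 1[V=U]$.*

**Proof** [Proof Sketch of Theorem 4] Rows become intents, tags become answers, and the remaining answers are called *hubs*. An intent prefers a tag to the hubs exactly when the corresponding entry is 1. For a suitable ranking, traffic depends on at most $k$ columns at a time, so (H1) hides $U$.

Further intents make it costly to play anything except one hub together with a transversal. These menus are tied by (H2). By (H3), perturbing one hub's rewards by $w^U$ improves exactly one of them. The designer must search for it among all hubs and transversals. BCH codes give order $D$ transversals for constant $K$. The full proof is in Appendix C. ■

At long horizons the additive terms in Theorem 3 are dominated by the first term, so the two theorems give the following.

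**Corollary 6** *Let $n,m\ge16K$.*

1. *For constant $K$ and $T$ long for $D$, $R^*$ equals $\sqrt{nmD\,T}$ up to a factor $O(\sqrt{\log m})$, with constants depending on $K$.*
2. *For $K\ge\lfloor\log_2n\rfloor+2$ and $T$ long for $n$, $R^*$ equals $n\sqrt{mT}$ up to a factor $O(\sqrt{K\log m})$.*

For $m\ge n$, and up to these factors, the rates are:

| $K$ | 2 | 3 | 4 | 5 | 6 | 7 | 8 | $\ge\lfloor\log_2n\rfloor+2$ |
|---|---|---|---|---|---|---|---|---|
| $R^*/\sqrt{nmT}$ | $\sqrt m$ | $n$ | $n^{3/2}$ | $n$ | $n^{5/4}$ | $n$ | $n^{7/6}$ | $\sqrt n$ |

**The rate is specific to prompt-level feedback.** With *labeled* feedback, the designer sees each intent's choice and reward. With *total* feedback, it sees only the sum of all rewards in the round. Let $R^*_{\rm lab}$ and $R^*_{\rm tot}$ be the corresponding minimax regrets.

**Theorem 7** *Let $n,m\ge16K$. If $T$ is long for $1$, then*
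$$\tfrac1{200}\sqrt{nmT}\le R^*_{\rm lab}=O\big(\sqrt{nmT\,K\log m}\big).$$
*If $n\ge2\cdot4^K$ and $T$ is long for $m^k$, then*
$$\tfrac1{200}(4K)^{-k/2}\sqrt{nm^KT}\le R^*_{\rm tot}=O\big(\sqrt{nm^KT\,K\log m}\big).$$

So the table above measures the cost of hiding intents. Without the split by prompt, the exponent of $m$ would grow with $K$.

**Limitations.** When $K$ grows but stays below $\log_2n$, our bounds can be far apart, and we do not claim that the logarithmic threshold is sharp. We have not optimized the horizon required by the lower bounds. Our designer uses the exact counts that the model provides. It also enumerates menus, so it is not computationally efficient for large $K$.

# APPENDICES

## Appendix A. The Designer: A Summary

1. **Survey.** For each answer, play small menus containing it and record its batch sizes (Lemma 9 or Lemma 10).
2. **Features.** From these counts, compute vectors $\phi(S)$ such that $u(S)=\langle\theta,\phi(S)\rangle$ for all menus $S$ and one unknown $\theta$.
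3. **Elimination.** In phases of doubling length, estimate $u$ by least squares on the total rewards and discard menus that look worse (Lemma 11).

## Appendix B. Proof of Theorem 3

### B.1. Standard sets

Let $x_1,\dots,x_j$ be 0/1 functions on a finite set $\Omega$. For $V\subseteq[j]$, put $x_V=\prod_{b\in V}x_b$. Order subsets by size, breaking ties by $\sum_{b\in V}2^b$. Call $V$ *standard* if $x_V\notin\operatorname{span}\{x_W:W<V\}$. The standard sets index a basis of the span of all the $x_V$, so there are at most $|\Omega|$ of them.

**Lemma 8** *If $x_V=\sum_{W<V}\lambda_Wx_W$ and $Y\cap V=\emptyset$, then $x_{V\cup Y}=\sum_{W<V}\lambda_Wx_{W\cup Y}$, and every $W\cup Y$ in this sum precedes $V\cup Y$. In particular, subsets of standard sets are standard.*

**Proof** Multiply the relation by $x_Y$. If $|W|<|V|$ or $W$ meets $Y$, then $|W\cup Y|<|V\cup Y|$. Otherwise the sizes agree, and both tie-breaking sums increase by the same amount. ■

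### B.2. The survey

Fix $a$, and number the other answers $1,\dots,m-1$. On $\Omega=I$, put $x_b(i)=\mathbf 1[a\succ_ib]$. For $|V|\le k$, one round with the menu $\{a\}\cup V$ reveals
$$c(V)=\sum_ix_V(i).$$
The contribution of $a$ to the utility of this menu is $\langle\mu_{\cdot,a},x_V\rangle$.

**Lemma 9** *In at most $2n^2m^2$ rounds, the designer can compute features of dimension at most $mD$ in which $u$ is linear.*

**Proof** Fix $a$. Go through the sets $V$ with $|V|\le d$ in order. If $V$ has a nonstandard proper subset, skip it, since it is nonstandard by Lemma 8.

Otherwise *examine* $V$. Query $\langle x_V,x_W\rangle=c(V\cup W)$ for $W=V$ and for each standard $W<V$. These queries are allowed because $|V\cup W|\le2d\le k$. The Gram matrix of the earlier standard sets is already known. So the designer can compute the projection of $x_V$ onto their span and the norm of the residual. This decides whether $V$ is standard and, if it is not, gives a relation $x_V=\sum_{W<V}\lambda_Wx_W$.

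An examined set is either empty or a standard set plus one element. Hence at most $nm$ sets are examined, each at a cost of at most $n+1$ rounds.

Let $\mathcal B_a$ consist of the sets of size at most $k$ all of whose subsets of size at most $d$ are standard. Any other set $V'$ of size at most $k$ contains a minimal nonstandard set of size at most $d$, which was examined. Lemma 8 then expresses $x_{V'}$ through earlier sets, with known coefficients. By induction along the order, every $x_V$ with $|V|\le k$ is a known combination of $\{x_W:W\in\mathcal B_a\}$. Therefore $u(S)$ is a known linear combination of the unknowns $\langle\mu_{\cdot,a},x_W\rangle$, for $a\in A$ and $W\in\mathcal B_a$.

It remains to show that $|\mathcal B_a|\le D$. There are at most $m^k$ subsets of $A\setminus\{a\}$ of size at most $k$, which settles $K=2$.

For $d\ge1$, encode each $W\in\mathcal B_a$ as a $k$-tuple that lists its elements in increasing order, followed by blanks. Any $d$ coordinates of this tuple list a standard set in increasing order, followed by blanks. So each projection onto $d$ coordinates takes at most $n$ values. Shearer's inequality [7] says that a set of $k$-tuples whose $d$-coordinate projections all have size at most $n$ has size at most $n^{k/d}$. Thus $|\mathcal B_a|\le\min\{m^k,n^{k/d}\}=D$. ■

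**Lemma 10** *If $K\ge\lfloor\log_2n\rfloor+2$, then $nm^2$ rounds suffice to compute features of dimension $nm$ in which $u$ is linear.*

**Proof** Fix $a$. We recover the multiset of rows $(x_1(i),\dots,x_j(i))$, $i\in I$, by induction on $j$. The case $j=0$ is trivial.

Suppose the multiset is known for $j$, and let $P$ be its set of distinct rows. The monomials in $j$ variables span all functions on $P$. The designer can compute the standard sets for $\Omega=P$, which index a basis of $\mathbb R^P$. By Lemma 8, each such set $V$ satisfies $2^{|V|}\le|P|\le n$.

For each of them, the designer may therefore query
$$c(V\cup\{j+1\})=\sum_{p\in P}\nu(p)\prod_{b\in V}p_b,$$
where $\nu(p)$ counts the intents with row $p$ and $x_{j+1}=1$. This linear system is invertible. It determines $\nu$, and hence the multiset for $j+1$, in at most $n$ rounds.

At the end, all the vectors $x_V$ are known up to one common permutation of $I$, which may depend on $a$. Absorb this permutation into the unknown vector $\mu_{\cdot,a}$. ■

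### B.3. Elimination

Let $M\le m^K$ be the number of menus.

**Lemma 11** *Suppose that, for every nonempty set $\mathcal S$ of menus and every integer $\tau\ge\tau_0$, the designer can play at most $2\tau$ rounds from $\mathcal S$ and estimate each $u(S)$, $S\in\mathcal S$, with centered subgaussian error of variance proxy $\Gamma/\tau$. Here $\tau_0$ is a positive integer. Then it can achieve regret $O\big(\sqrt{\Gamma T\log(2M)}+n\tau_0\big)$.*

**Proof** Initially all menus are active. Phase $\ell\ge0$ applies the hypothesis to the active menus with $\tau_\ell=2^\ell\tau_0$, and is padded with active menus to last $2\tau_\ell$ rounds. For a completed phase, put
$$\gamma_\ell=\sqrt{\Gamma/\tau_\ell},\qquad\beta_\ell=\gamma_\ell\sqrt{2\ln(2MT/\tau_\ell)}.$$
Discard the menus whose estimate is more than $2\beta_\ell$ below the largest estimate.

Let $E_\ell$ be the largest absolute estimation error, and let $X_\ell=(E_\ell-\beta_\ell)_+$. A union bound gives $\mathbb P(X_\ell>z)\le(\tau_\ell/T)e^{-z^2/2\gamma_\ell^2}$ for $z\ge0$. Hence $\mathbb EX_\ell\le2\gamma_\ell\tau_\ell/T$.

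Let $b_\ell$ be the best utility active in phase $\ell$. If a best menu is discarded, then the empirical leader, which survives, has utility at least $b_\ell+2\beta_\ell-2E_\ell$. In either case $b_{\ell+1}\ge b_\ell-2X_\ell$. Moreover, every survivor has utility at least $b_\ell-2\beta_\ell-2E_\ell\ge b_\ell-4\beta_\ell-2X_\ell$.

A round of phase $\ell+1$ thus costs at most $4\beta_\ell+2\sum_{j\le\ell}X_j$. The regret is at most
$$2n\tau_0+\sum_{\ell:\,\tau_\ell\le T/2}\big(16\tau_\ell\beta_\ell+4\tau_\ell\gamma_\ell\big).$$
Since $\tau_\ell$ doubles in each phase, the sum is $O(\sqrt{\Gamma T\log(2M)})$. ■

**Proof of Theorem 3** Suppose $u$ is linear in known features $\phi$ of dimension at most $p$. The Kiefer–Wolfowitz theorem [10, Theorem 21.1] gives a distribution $q$ on $\mathcal S$, supported on at most $p^2$ menus, such that
$$\phi(S)^\top G^{-1}\phi(S)\le p\quad\text{for all }S\in\mathcal S.$$
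Here $G=\sum_Sq(S)\phi(S)\phi(S)^\top$ is inverted on the span of $\phi(\mathcal S)$.

Play each menu $\lceil\tau q(S)\rceil$ times and apply least squares to the total rewards. Each total has noise of variance proxy $n/4$. So Lemma 11 applies with $\Gamma=np/4$ and $\tau_0=p^2$.

Take $p=\lfloor mD\rfloor$ from Lemma 9, or $p=nm$ from Lemma 10. Each survey round costs at most $n$, and $\log(2M)=O(K\log m)$. ■

## Appendix C. Proofs of the Lower Bounds and of Theorem 7

### C.1. Sums of nearly fair coins

A batch total might reveal more than its mean. The next lemma bounds this effect.

**Lemma 12** *Let $P$ and $P'$ be the laws of sums of $r$ independent Bernoulli variables, with means $\frac12+\xi_j$ and $\frac12+\xi'_j$ respectively. Suppose $|\xi_j|,|\xi_j'|\le\delta\le1/(4r)$, and put $\Delta=\sum_j(\xi_j-\xi'_j)$. Then*
$$\mathrm{KL}(P\,\|\,P')\le16\Delta^2/r+256r^4\delta^4.$$

**Proof** Let $\omega$ be uniform on $\{\pm1\}^r$, and let $s=\sum_j\omega_j$. Relative to the fair binomial law, $P$ has density
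$$L(s)=\mathbb E\Big[\prod_j(1+2\xi_j\omega_j)\,\Big|\,s\Big]=1+\frac{2s}r\sum_j\xi_j+e(s),$$
where $|e(s)|\le(1+2\delta)^r-1-2r\delta\le4r^2\delta^2$. The density $L'$ of $P'$ has the same form, and $L'\ge(1-2\delta)^r\ge\frac12$. Bounding KL by $\chi^2$ and using $\mathbb Es^2=r$,
$$\mathrm{KL}(P\,\|\,P')\le2\,\mathbb E(L-L')^2\le4\cdot\frac{4\Delta^2}{r}+4(8r^2\delta^2)^2.\qquad■$$

We also use the fact that the KL divergence between Bernoulli laws with means $p,p'\in[\frac14,\frac34]$ is at most $\frac{16}3(p-p')^2$.

### C.2. From designs to regret

**Lemma 13** *Let $n,m\ge16K$. Suppose a hiding design has $Q$ transversals, $\rho\le n/8$ rows and at most $m/2$ tags. If $T$ is long for $Q$, then $R^*\ge\sqrt{nmQT}/200$.*

**Proof**

*Step 1: Instances.* The answers are the tags, numbered in a fixed order, and $H\ge m/2$ hubs $1,\dots,H$. The hubs form one more class, so there are $K$ classes in all. Put
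$$N=HQ,\qquad\varepsilon=\tfrac1{64}\sqrt{nN/T},\qquad\delta=m\varepsilon.$$
Since $T$ is long for $Q$, we have $T\ge C_0(n_0+1)n^6m^4N^3$. In particular, $n\delta\le\frac18$.

There are $2\rho\le n/4$ *coded* intents $(z,\sigma)\in Z\times\{\pm1\}$. All other intents are *anchors*. Each tag class has one anchor, and the remaining anchors, at least $n/2$ of them, belong to the hub class. An anchor has mean $\frac12$ on its own class and $\frac14$ elsewhere. Its ranking is the same in all instances.

We define one instance for each hub $h$ and transversal $U$. In it, the coded intent $(z,\sigma)$ has mean

- $\frac12+\delta$ on a tag $b$ with $y^U(z,b)=1$;
- $\frac12-\delta$ on a tag $b$ with $y^U(z,b)=0$;
- $\frac12+\sigma g\varepsilon+\mathbf 1[g=h]\,\varepsilon w^U(z)$ on hub $g$.

This intent ranks first its 1-tags in *increasing* order, then the hubs by decreasing $\sigma g$, and then its 0-tags in *decreasing* order. The ranking is consistent with the means, because $|w^U|\le1$ and $H+1\le m$. All coded means lie within $\delta$ of $\frac12$.

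The *null* instance is built in the same way from one fixed matrix $y^{U_0}$, with no perturbation by $w$.

*Step 2: Utilities.* Call a menu *complete* if it meets all $K$ classes. A complete menu consists of a hub $g$ and a transversal $V$, so there are $N$ of them.

Under this menu, every anchor gets $\frac12$. Coded intents with $z\in Z^U_V$ choose $g$, and the others get $\frac12+\delta$. The terms $\sigma g\varepsilon$ cancel in pairs. By (H2) and (H3), the utility in instance $(h,U)$ is
$$\bar u+2\varepsilon\,\mathbf 1[(g,V)=(h,U)],$$
for a constant $\bar u$. In the null instance it is $\bar u$.

An incomplete menu loses $\frac14$ on some anchor and gains at most $4\rho\delta\le\frac18$ on the coded intents. So it has regret at least $\frac18$ in every instance.

*Step 3: Traffic.* We claim that every menu has the same batch sizes in all instances. Anchors always behave identically, so consider a coded intent.

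- If the menu contains a hub, it has at most $k$ tags. The intent chooses its first 1-tag on the menu. If it has none, it chooses a hub determined by $\sigma$.
- Otherwise the menu consists of tags $b_1<\dots<b_j$, with $j\le k+1$. The intent chooses its first 1-tag among $b_1,\dots,b_{j-1}$. If it has none, it chooses $b_j$ *whatever the entry in column $b_j$*, because 0-tags are ranked in decreasing order.

In both cases the choice depends only on $\sigma$ and on at most $k$ columns. The claim follows from (H1).

*Step 4: Information per round.* Let $\kappa(S)$ be the KL divergence from the feedback of menu $S$ in the null instance to its feedback in instance $(h,U)$. We claim that
$$\kappa(S)\le\begin{cases}6n\delta^2&\text{if $S$ is incomplete},\\[2pt] 256\,\dfrac{\varepsilon^2}{n}\,\mathbf 1[S=\{h\}\cup U]+256n^4\delta^4&\text{if $S$ is complete}.\end{cases}\tag{1}$$

By Step 3, each batch contains the same anchors and the same number of coded intents in the two instances. Match these coded intents arbitrarily. Matched means differ by at most $2\delta$, so data processing gives
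$$\kappa(S)\le\tfrac n4\cdot\tfrac{16}3(2\delta)^2\le6n\delta^2.$$

Now let $S$ be complete. Each tag batch has the same reward law in both instances, since all its coded members have mean $\frac12+\delta$. The hub batch has a common size $r\in[n/2,n]$, and all its means are within $\delta$ of $\frac12$. By Step 2, its expected totals differ by $2\varepsilon\mathbf 1[S=\{h\}\cup U]$. Lemma 12 gives (1).

*Step 5: Change of measure.* Suppose a designer has regret below $\varepsilon T/2$ on all these instances. In the null instance, it plays incomplete menus at most $4\varepsilon T$ times in expectation. It also plays some complete menu $\{h\}\cup U$ at most $T/N\le T/2$ times in expectation.

The labeled initial samples contribute at most $6n\delta^2n_0m$ to the divergence. By (1) and the chain rule, the divergence between the full histories in the null instance and in instance $(h,U)$ is at most
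$$\frac{256\varepsilon^2T}{nN}+256n^4\delta^4T+6n\delta^2(4\varepsilon T+n_0m).$$
The first term equals $\frac1{16}$. The remaining terms are
$$O\!\left(\frac{n^6m^4N^2}{T}+\frac{n^{5/2}m^2N^{3/2}}{\sqrt T}+\frac{n_0n^2m^3N}{T}\right),$$
which is at most $\frac1{16}$ when $C_0$ is large.

By Pinsker's inequality, the two histories are within $\frac14$ in total variation. So in instance $(h,U)$, the optimal menu is played at most $3T/4$ times in expectation. Every other round costs at least $\min\{2\varepsilon,\frac18\}=2\varepsilon$. The regret is therefore at least $\varepsilon T/2$, a contradiction. Hence
$$R^*\ge\frac{\varepsilon T}2=\frac{\sqrt{nNT}}{128}>\frac{\sqrt{nmQT}}{200}.$$

Finally, with the rankings and $T$ fixed, regret is continuous in the means. An arbitrarily small perturbation that respects the rankings removes all ties and preserves the stated bound. ■

### C.3. Proof of Theorem 4

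We give three designs and apply Lemma 13 to each.

**The trivial design.** Take singleton classes, $\rho=\lfloor n/8\rfloor$, the zero matrix, and $w\equiv1/\rho$. This is a hiding design with $Q=1$.

**Linear designs.** Suppose each tag $b$ has a vector $v_b\in\mathbb F_2^{\,j}$, and any $k$ or fewer of these vectors are linearly independent. Let $Z=\mathbb F_2^{\,j}\times\mathbb F_2^{\,k}$, so that $\rho=2^{j+k}$. For a transversal $U=\{b_1,\dots,b_k\}$, define
$$f_{b_l}=(0,e_l)\quad(l\le k),\qquad f_b=(v_b,0)\quad(b\notin U),$$
$$y^U(z,b)=\langle f_b,z\rangle,\qquad w^U(z)=\frac{2^k}{\rho}(-1)^{\langle(0,\mathbf 1),z\rangle}.$$

Any $k$ or fewer of the $f_b$ are independent, so the corresponding columns are jointly uniform. This gives (H1), and also (H2) with $|Z_V^U|=\rho/2^k$.

The set $Z^U_V$ is the annihilator of $\operatorname{span}\{f_b:b\in V\}$. The character in $w^U$ sums over this set to $|Z^U_V|$ if $(0,\mathbf 1)$ lies in the span, and to zero otherwise. The vector $(0,\mathbf 1)$ lies in the span exactly when $V=U$. This gives (H3).

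For $K=2$, take $j=1$, all $v_b=1$, and $\lfloor m/2\rfloor$ tags. Then $\rho=4\le n/8$ and $D/3\le Q\le D$.

For $K\ge3$, put $L=\min\{m,n^{1/d}\}$, so that $D=L^k$. If $L<512k$, the trivial design already has $D/(512k)^k\le Q\le D$.

Otherwise, let $s$ be the largest integer with $2^{K+ds}\le n/8$. Since $K+3\le2d+5\le7d$, we have $2^s>n^{1/d}/256\ge2$. Label the tags by distinct elements $\alpha\in\mathbb F_{2^s}$, and use the BCH vectors
$$v_\alpha=(1,\alpha,\alpha^3,\dots,\alpha^{2d-1})\in\mathbb F_2^{\,1+ds}.$$

Any $2d+1\ge k$ or fewer of these are independent. Indeed, in a nonempty dependency the power sums of degree $0$ and of odd degree below $2d$ vanish. By squaring, all power sums of degree at most $2d$ vanish. This contradicts the independence of at most $2d+1$ distinct Vandermonde columns.

Give each class $q=\lfloor\min\{2^s,m/2\}/k\rfloor$ tags. Then $L/(512k)\le q\le L$, there are at most $m/2$ tags, and $\rho=2^{K+ds}\le n/8$.

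In every case $D/(512K)^k\le Q\le D$. Lemma 13 proves the first claim of the theorem.

**The cube design.** Suppose $K\ge\lfloor\log_2n\rfloor+2$. Let $\ell=\lfloor\log_2(n/8)\rfloor\le k$ and $Z=\{0,1\}^\ell$. For $l\le\ell$, class $A_l$ has two tags, with columns $z_l$ and $1-z_l$. Every other class has one tag, with a zero column. There are at most $2k\le m/2$ tags.

The matrix does not depend on $U$, which gives (H1). Each transversal has exactly one vanishing row, and distinct transversals have distinct rows. This gives (H2), and (H3) holds when $w^U$ is the indicator of the row of $U$. Since $n/16<Q=\rho\le n/8$, Lemma 13 proves the second claim. ■

### C.4. Proof of Theorem 7

**Upper bounds.** For total feedback, give each menu its own unit feature vector. The elimination argument of Appendix B.3 applies with $p=M\le m^K$.

For labeled feedback, first learn all rankings by playing every pair of answers. Given $\mathcal S$, let $\mathcal P$ be the set of pairs $(i,a_i(S))$ with $i\in I$ and $S\in\mathcal S$. For a distribution $q$ on $\mathcal S$, let $q_{i,a}$ be the probability that $i$ selects $a$. Choose $q$ to maximize $\sum_{(i,a)\in\mathcal P}\ln q_{i,a}$. First-order optimality gives
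$$\sum_i\frac1{q_{i,a_i(S)}}\le|\mathcal P|\le nm\qquad\text{for all }S\in\mathcal S.$$
By Carathéodory's theorem, we may take $q$ supported on at most $nm+1$ menus.

Play each menu $\lceil\tau q(S)\rceil$ times, and estimate $u(S)$ by summing the empirical means of its pairs. The error has variance proxy at most $nm/(4\tau)$. Apply Lemma 11 with $\Gamma=nm/4$ and $\tau_0=nm+1$.

In both settings, the additive terms are dominated at the stated horizons.

**Lower bounds.** Steps 1, 2 and 5 of Lemma 13 use only (H2), (H3) and inequality (1). It therefore suffices to choose a design and verify (1) for the new feedback. In both settings, the bound for incomplete menus will follow by comparing each coded intent with itself in the two instances.

For labeled feedback, use the trivial design. All rankings are then the same across instances, so the observed choices reveal nothing. The only means that change are $2\rho$ means on hub $h$, each by $\varepsilon/\rho$. On a complete menu, the divergence is zero unless the menu contains $h$. In that case it is at most
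$$2\rho\cdot\tfrac{16}3(\varepsilon/\rho)^2\le256\varepsilon^2/n,$$
since $\rho\ge n/16$. Thus (1) holds with $Q=1$.

For total feedback, use the linear construction with $j=k$ and $v_b=e_l$ for all $b\in A_l$. Give each class $\lfloor m/(2k)\rfloor$ tags. Then $\rho=4^k\le n/8$ and $(m/4K)^k\le Q\le m^k$.

Property (H1) may now fail. However, the vectors $f_b$ are still independent on every transversal, so (H2) and (H3) hold as before. On a complete menu, all $n$ realized means are within $\delta$ of $\frac12$. By Step 2, their sums in the two instances differ by $2\varepsilon\mathbf 1[S=\{h\}\cup U]$. Lemma 12 with $r=n$ gives (1). ■
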